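\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{Two Blocks Are Enough: Near-Optimal Global Optimization of Weakly Multiconvex Lipschitz Functions in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of a $1$-Lipschitz function on $[0,1]^d$, for fixed $d$, when only its slices are known to be easy. The coordinates form at least two known blocks of sizes $d_1\geq d_2\geq\ldots$, and the function is $\rho$-weakly convex in each block, with $0\leq\rho\leq1$. We show that the optimal number of exact evaluations for simple regret $\epsilon$ is $\epsilon^{-(d-d_1)}(1+\rho/\epsilon)^{(d_1-d_2)/2}$. This holds up to logarithmic factors, and up to constants if $\rho=0$ or all blocks are univariate. The general upper bound comes from a meta algorithm that alternates convex optimizers between the two largest blocks instead of nesting them. With $\gamma=d-(d_1+d_2)/2$, and again up to logarithmic factors, the minimax average regret for $\rho=1$ is $T^{-1/\gamma}$, and the uniform metric entropy of bounded Lipschitz multiconvex functions is $\epsilon^{-\gamma}$. In particular, Bronshtein's entropy exponent $d/2$ for convex functions remains valid for biconvex functions.
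\end{abstract}

\section{Introduction}

In global optimization, we search for the minimum of an unknown function and pay for each evaluation. The price depends on the regularity of the function. Under Lipschitz continuity alone, accuracy $\epsilon$ in $d$ dimensions costs order $\epsilon^{-d}$ evaluations, whereas convexity reduces the cost to order $\log(1/\epsilon)$ for fixed $d$ \cite{ny,protasov}. Many objectives lie between these cases. The losses in matrix and tensor factorization, for example, are convex in each block of variables when the other blocks are frozen. Such functions are called multiconvex, or biconvex if there are two blocks.

Building a multivariate method from low dimensional optimizers is an old idea. Piyavskii \cite{piyavskii} and Shubert \cite{shubert} give the basic univariate Lipschitz algorithm. Strongin and Sergeyev \cite{strongin} describe the classical reductions to one dimension. DeVore and Temlyakov \cite{devore} nest univariate searches for jointly convex functions. Kirschner et al. \cite{kirschner} and Cartis et al. \cite{cartis} optimize over random lines and subspaces. Gokcesu and Gokcesu \cite{source}, whose work is our starting point, nest any noise-robust univariate optimizer and bound the average regret at horizon $T$ in terms of the univariate regret at horizon $T^{1/d}$. They use the fact that Lipschitz continuity survives partial minimization. Convexity of the slices does not survive it.

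For biconvex problems, Al-Khayyal and Falk \cite{alkhayyal} propose a branch and bound method, and Floudas and Visweswaran \cite{floudas} propose a primal-dual decomposition. Gorski et al. \cite{gorski} survey the area. Xu and Yin \cite{xu} analyze the convergence of block descent to stationary points. Kurka and Pokorn\'y \cite{kurka} study how irregular a separately convex function can be along a diagonal. On the approximation side, Bronshtein \cite{bronshtein} shows that bounded Lipschitz convex functions have uniform metric entropy of order $\epsilon^{-d/2}$, and Guntuboyina and Sen \cite{guntuboyina} treat integral norms. To our knowledge, neither the optimal number of evaluations nor the entropy was known for multiconvex functions.

We determine how much easy slices are worth. Let $d$ be fixed, and let a $1$-Lipschitz function on the unit cube be $\rho$-weakly convex, $0\leq\rho\leq1$, in each of two or more known blocks of sizes $d_1\geq d_2\geq\ldots$. Set
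\begin{align}
\Psi_\rho(\epsilon)&=\epsilon^{-(d-d_1)}\left(1+\rho/\epsilon\right)^{(d_1-d_2)/2},\\
\bar d&=(d_1+d_2)/2,\qquad \gamma=d-\bar d.
\end{align}
We count exact evaluations, not arithmetic operations, and prove the following.
\begin{itemize}
\item Simple regret $\epsilon$ costs $\Psi_\rho(\epsilon)$ evaluations up to logarithmic factors. No logarithm is lost if $\rho=0$ or $d_1=1$ (Theorems \ref{thm:convex}--\ref{thm:lower}).
\item For $\rho=1$, the minimax average regret is $T^{-1/\gamma}$ up to logarithmic factors (Theorem \ref{thm:average}).
\item The cost of uniform recovery and the metric entropy of the bounded members of the class are both $\epsilon^{-\gamma}$ up to logarithmic factors. No logarithm is lost if $d_1=1$ (Theorem \ref{thm:entropy}).
\end{itemize}

For comparison, nesting a weakly convex optimizer inside a Lipschitz search guarantees about $\epsilon^{-(d-d_1)}(1+\rho/\epsilon)^{d_1/2}$ evaluations. The second block saves a factor $(1+\rho/\epsilon)^{d_2/2}$, and convexity in further blocks does not improve the exponent. For univariate blocks and $\rho=1$, a slice can be minimized with error $O(T^{-2})$ by sandwich approximation \cite{rote}. The substitution $T\mapsto T^{1/d}$ would thus suggest the rate $T^{-2/d}$. The true simple regret is of order $T^{-1/(d-1)}$, so this suggestion is right for $d=2$ and wrong for every $d\geq3$.

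Our main step uses the fact that a small convex set has a large polar. Arya et al. \cite{arya} use this dichotomy, together with nets, to approximate a single convex body. We apply it with a moving threshold along a path that alternates between two blocks. Alternating paths go back to the bi-martingales of Aumann and Hart \cite{aumann}, and our budget allocation resembles that of Smolyak \cite{smolyak}. The planar subdivision in Section \ref{sec:univariate} is of the type introduced by Birman and Solomyak \cite{birman}. The lower bound is the standard hidden bump argument \cite{ny}, carried out inside an oblique valley.

\section{Preliminaries and the Meta Algorithm}

We begin with the problem definition. The coordinates of $[0,1]^d$ are partitioned into $k\geq2$ known blocks of sizes $d_1\geq\ldots\geq d_k\geq1$. A \emph{slice} is obtained by freezing all blocks but one, and we identify it with the unit cube of the free block. We write $p=(x,y,z)$, where $x$ and $y$ are the first two blocks and the possibly empty vector $z$ holds the rest. Norms are Euclidean and $|K|$ is the volume of $K$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $d$.

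\begin{definition}
For $0\leq\rho\leq1$, the class $\F_\rho$ consists of the $1$-Lipschitz functions $f:[0,1]^d\to\R$ such that $f(p)+\frac\rho2\|p\|^2$ is convex on every slice.
\end{definition}

An algorithm knows $\rho$, selects each query $p_t$ from the past observations, and receives $f(p_t)$. With $f_*=\min f$, its simple and average regrets are
\begin{align}
\tilde r_T=\min_{t\leq T}f(p_t)-f_*,\quad r_T=\frac1T\sum_{t=1}^Tf(p_t)-f_*.
\end{align}
For $0<\epsilon\leq1/2$, let $N_\rho(\epsilon)$ be the least $T\geq1$ for which some randomized algorithm has $\mathbb{E}\tilde r_T\leq\epsilon$ on all of $\F_\rho$. All our algorithms are deterministic. We write $\ell=\log_2(1/\epsilon)$.

We use three classical facts about a convex body $K\subset\R^m$, $m\leq d$.
\begin{itemize}
\item $K$ contains an ellipsoid of volume at least $m^{-m}|K|$. If $K=-K$, some ellipsoid $E$ centered at $0$ satisfies $E/\sqrt m\subset K\subset E$ \cite{john}.
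\item $|K-K|\leq\binom{2m}{m}|K|\leq4^m|K|$ \cite{rogers}.
\item For $0<v\leq1$, some $O(v^{-1}\log(2/v))$ points of $K$ meet every convex body in $K$ of volume at least $v|K|$. We call them a \emph{$v$-net} of $K$. This follows from the first fact and the net theorem of \cite{haussler}, since ellipsoids have bounded VC dimension.
\end{itemize}
For a continuous convex $h$ on $[0,1]^m$ and $\eta>0$, let
\begin{align}
S(h,\eta)=\{w:h(w)\leq\min h+\eta\}.
\end{align}
Shrinking towards a minimizer shows that
\begin{align}
|S(h,t\eta)|\leq t^m|S(h,\eta)|,\qquad t\geq1.\label{eq:scale}
\end{align}

We now describe the meta algorithm. Since the classes increase with $\rho$, we may replace $\rho$ by $\max\{\rho,\epsilon\}$ and assume $\rho\geq\epsilon$. Let
\begin{align}
F(p)=f(p)+\rho\|p\|^2,\qquad L=1+2\sqrt d.
\end{align}
The function $F$ is $L$-Lipschitz and is $\rho$-strongly convex on each slice. The parameters are
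\begin{align}
J=\lceil\ell\rceil,\quad\eta=\frac{\epsilon}{2J+2},\quad\sigma=\sqrt{\frac\eta\rho},\quad\tau_j=\frac{jd_2}{J}.
\end{align}
Note that $\eta<\sigma<1$ and $\eta^{-1/J}\leq8$.

The levels $j=0,\ldots,J$ are assigned to the first two blocks in turn. Level $j$ belongs to $y$ if $J-j$ is even and to $x$ otherwise. Let $m_j$ be the size of its block. For a small constant $c_0=c_0(d)$, fixed in Lemma \ref{lem:move}, we choose
\begin{itemize}
\item the \emph{nodes} $P_j$, a $c_0\sigma^{m_j-\tau_j}\eta^{\tau_j}$-net of $[0,1]^{m_j}$;
\item the \emph{slopes} $Q_j$, a $c_0\sigma^{m_j-\tau_j}$-net of $[-2L\rho,2L\rho]^{m_j}$;
\item a grid $Z$ of $O(\epsilon^{-(d-d_1-d_2)})$ points that comes within $\epsilon/4$ of every $z$.
\end{itemize}
Thus, within each block, the nodes become denser and the slopes become sparser as the level increases.

These sets define a list of \emph{jobs}, which does not depend on $f$. A \emph{slice job} is given by $z\in Z$, a level $j\geq1$, a node in $P_j$ and a slope $q\in Q_{j-1}$. It freezes $z$, freezes the block of level $j$ at the node, and minimizes the convex function
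\begin{align}
\phi(w)=F(w)-\langle q,w\rangle\label{eq:job}
\end{align}
over the remaining block. Its \emph{solutions} are the points of $S(\phi,\eta/2)$. A \emph{point job} is a point with $z\in Z$ whose blocks of levels $0$ and $1$ lie in $P_0$ and $P_1$. It is its own only solution.

Any convex optimizer can solve the slice jobs. Algorithm \ref{alg} gives the pseudo-code.

\begin{algorithm}[!t]
\caption{Alternating Meta Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Inputs $\epsilon$, $\rho$ and a convex block optimizer
\FOR{$z\in Z$}
\STATE Evaluate $f$ at the point jobs with this $z$
\FOR{$j=1$ \TO $J$}
\FOR{each node in $P_j$ and each $q\in Q_{j-1}$}
\STATE Freeze $z$, and the block of level $j$ at the node
\STATE Minimize \eqref{eq:job} to accuracy $\eta/2$
\STATE Evaluate $f$ at the returned solution
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Return the evaluated point with the least value of $f$
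\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}

We first construct a block optimizer that can be warm started. We say that a convex body $K\subset[0,1]^m$ \emph{localizes} $(h,\eta)$ if $S(h,\eta)\subset K$ and $|K|\leq16^m|S(h,\eta)|$.

\begin{lemma}\label{lem:warm}
Let $h,h'$ be continuous and convex on $[0,1]^m$ with $|h-h'|\leq\eta/4$. Given a body $K$ that localizes $(h,\eta)$, we can use $O(1)$ evaluations of $h'$ to find an evaluated point of $S(h',\eta/2)$ and a body that localizes $(h',\eta/2)$.
\end{lemma}
\begin{proof}
Let $S'=S(h',\eta/2)$. We have
\begin{align*}
S'\subset S(h,\eta)\subset S(h',3\eta/2).
\end{align*}
Hence $S'\subset K$, and \eqref{eq:scale} gives $|S'|\geq48^{-m}|K|$. Evaluate $h'$ on a $144^{-m}$-net of $K$. For every $w\in S'$, the net meets $w+(S'-w)/3\subset S'$. In particular, the best net point lies in $S'$. Let $\hat h$ be its value, and let $P$ be the convex hull of the net points with value at most $\hat h+\eta/2$. Then $P$ contains all net points in $S'$. Also $P\subset S(h',\eta)$, so $|P|\leq2^m|S'|$.

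Suppose a linear functional has range $[\alpha,\alpha+\beta]$ on $S'$. On $P$, it takes a value at most $\alpha+\beta/3$ and a value at least $\alpha+2\beta/3$. Its maximum on $2P-P$ is therefore at least $\alpha+\beta$. This shows $S'\subset2P-P$. Since $2P-P$ lies in a translate of $2(P-P)$,
\begin{align*}
|2P-P|\leq8^m|P|\leq16^m|S'|.
\end{align*}
Thus $(2P-P)\cap[0,1]^m$ localizes $(h',\eta/2)$.
\end{proof}

\begin{remark}\label{rem:solver}
The whole cube localizes $(h,\eta)$ when $\eta$ is at least the oscillation of $h$. Repeating Lemma \ref{lem:warm} with $h'=h$ therefore solves a slice job in $O(\ell)$ evaluations, as do the methods of \cite{ny,protasov}.
\end{remark}

\subsection{Convex slices}

For $\rho=0$, nesting with warm starts is enough.

\begin{theorem}\label{thm:convex}
We have $N_0(\epsilon)\lesssim\epsilon^{-(d-d_1)}$.
\end{theorem}
\begin{proof}
Consider the dyadic cubes in the $d-d_1$ variables $(y,z)$. To a cube with center $c$ and side $s$, associate the pair $(f(\cdot,c),s\sqrt d)$. The pair of the root is localized by $[0,1]^{d_1}$. The center of a child is within $s\sqrt d/4$ of $c$, so Lemma \ref{lem:warm} passes from a parent to a child in $O(1)$ evaluations.

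Stop at the first generation with $s\sqrt d\leq\epsilon/2$. There are $O(\epsilon^{-(d-d_1)})$ cubes in total. One cube of the last generation contains the $(y,z)$ part of a global minimizer. The point found for this cube has value at most $f_*+2s\sqrt d\leq f_*+\epsilon$.
\end{proof}

\subsection{Weakly convex slices}

We show that the jobs minimize not only $f$, but every function
\begin{align}
\Phi=f-\rho g,\qquad g\in\F_1.
\end{align}
The case $g=0$ gives the simple regret. The general case will give the average regret and the entropy.

\begin{lemma}\label{lem:move}
The following holds if $c_0(d)$ is small enough. Let $f\in\F_\rho$ and $g\in\F_1$. Take a point $p$, a level $j$, and the slice through $p$ in the block of level $j$. This slice has a subset $K$ on which $\Phi\leq\Phi(p)+\eta$, and at least one of the following is true.
\begin{itemize}
\item[(a)] $K$ contains a node of $P_j$.
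\item[(b)] $K\supset S(F-\langle q,\cdot\rangle,\eta/2)$ for some $q\in Q_j$.
\end{itemize}
If $j=J$, then (a) is true.
\end{lemma}
\begin{proof}
Write $m=m_j$ and $\tau=\tau_j$, and restrict all functions to the slice. We have $\Phi=F-G$, where $G=\rho(g+\|\cdot\|^2)$ is convex and $L\rho$-Lipschitz. Choose a subgradient $q_0$ of $G$ at $p$ with $\|q_0\|\leq L\rho$. At a boundary point, take a limit of interior subgradients. Define
\begin{align*}
\phi_0=F-\langle q_0,\cdot\rangle,\qquad K=S(\phi_0,\eta).
\end{align*}
For $w\in K$, the subgradient inequality gives
\begin{align*}
\Phi(w)-\Phi(p)\leq\phi_0(w)-\phi_0(p)\leq\eta.
\end{align*}

\emph{The shape of $K$.} Let $w_*$ minimize $\phi_0$. By strong convexity, $K$ lies within distance $\sqrt2\sigma$ of $w_*$. Since $\phi_0$ is $2L$-Lipschitz, $K$ contains a cube of side $\eta/(2L\sqrt m)$. Take a centered ellipsoid $E$ with $E/\sqrt m\subset K-K\subset E$. Its semiaxes satisfy $\eta\lesssim s_i\lesssim\sigma$. Hence there are $\theta_i\in[0,1]$ such that $s_i$ is within constant factors of $\sigma^{1-\theta_i}\eta^{\theta_i}$. With $\theta=\sum_i\theta_i$,
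\begin{align}
|K|\gtrsim|K-K|\gtrsim|E|\gtrsim\sigma^{m-\theta}\eta^\theta.\label{eq:primal}
\end{align}

\emph{The successful slopes.} Let $E^\circ$ be the polar ellipsoid, whose semiaxes are $1/s_i$. Let $q\in q_0+\frac\eta2E^\circ$ and $w\in S(F-\langle q,\cdot\rangle,\eta/2)$. We claim that $w\in K$. Otherwise $\phi_0(w)-\phi_0(w_*)=t\eta$ with $t>1$. By convexity, $w_*+(w-w_*)/t\in K$, so $w-w_*\in tE$. Then
\begin{align*}
t\eta\leq\frac\eta2+\langle q-q_0,w-w_*\rangle\leq\frac\eta2+\frac{t\eta}2,
\end{align*}
which contradicts $t>1$.

The set $q_0+\frac\eta2E^\circ$ contains an ellipsoid with center $q_0$ and semiaxes $\min\{\rho,\eta/(2s_i)\}$. This ellipsoid lies in $[-2L\rho,2L\rho]^m$. Since $\eta=\rho\sigma^2$ and $\rho\leq1$,
\begin{align*}
\min\left\{1,\frac{\eta}{2\rho s_i}\right\}\gtrsim\min\{1,\sigma^{1-\theta_i}\rho^{-\theta_i}\}\geq\sigma^{1-\theta_i}.
\end{align*}
So its volume, relative to that cube, is at least a constant times
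\begin{align}
\sigma^{m-\theta}.\label{eq:dual}
\end{align}

The bound \eqref{eq:primal} decreases with $\theta$, whereas \eqref{eq:dual} increases. Choose $c_0\leq1$ below the constants in both. If $\theta\leq\tau$, the net $P_j$ meets $K$, which is (a). If $\theta>\tau$, the net $Q_j$ contains a successful slope, which is (b). For $j=J$, we have $\theta\leq m=d_2=\tau$.
\end{proof}

\begin{lemma}\label{lem:list}
There are $O(\Psi_\rho(\epsilon)\ell^{\bar d+3})$ jobs. For every $f\in\F_\rho$ and $g\in\F_1$, there is a job all of whose solutions satisfy $\Phi\leq\min\Phi+\epsilon$.
\end{lemma}
\begin{proof}
Start at a minimizer of $\Phi$ and move $z$ to the nearest point of $Z$. Since $\Phi$ is $2$-Lipschitz, this costs at most $\epsilon/2$. Apply Lemma \ref{lem:move} at the levels $J,J-1,\ldots,0$. Whenever (a) holds, move to the node in $K$ and continue.

Suppose (a) first fails at level $j$. Then $j<J$, and the other block sits at a node of $P_{j+1}$. This node and the slope from (b) form a slice job whose solutions all lie in $K$. If (a) never fails, we arrive at a point job. In both cases, the total increase of $\Phi$ is at most
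\begin{align*}
\epsilon/2+(J+1)\eta=\epsilon.
\end{align*}

For the count, all net parameters are at least $c_0\eta^d$, so each net has a logarithmic factor $O(\ell)$. Using $m_j+m_{j-1}=2\bar d$ and $\sigma^2/\eta=1/\rho$, we get
\begin{align*}
\#P_j\,\#Q_{j-1}&\lesssim\ell^2\sigma^{-2\bar d+\tau_j+\tau_{j-1}}\eta^{-\tau_j}\\
&=\ell^2\sigma^{-2\bar d}\rho^{-\tau_j}\sigma^{-d_2/J}\\
&\lesssim\ell^2\sigma^{-2\bar d}\rho^{-d_2}\\
&=\ell^2\eta^{-\bar d}\rho^{(d_1-d_2)/2}.
\end{align*}
Here we used $\sigma^{-1/J}\leq\eta^{-1/J}\leq8$. The same bound holds for
\begin{align*}
\#P_1\,\#P_0\lesssim\ell^2\sigma^{-2\bar d}(\sigma/\eta)^{d_2/J}.
\end{align*}
Summing over the levels and over $Z$, with $1/\eta\lesssim\ell/\epsilon$, gives
\begin{align*}
O\left(\ell^{\bar d+3}\epsilon^{-\gamma}\rho^{(d_1-d_2)/2}\right)=O\left(\ell^{\bar d+3}\Psi_\rho(\epsilon)\right)
\end{align*}
jobs.
\end{proof}

\begin{theorem}\label{thm:weak}
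For $0\leq\rho\leq1$, we have
\begin{align}
N_\rho(\epsilon)\lesssim\Psi_\rho(\epsilon)\,\ell^{\bar d+4}.
\end{align}
\end{theorem}
\begin{proof}
Replacing $\rho$ by $\max\{\rho,\epsilon\}$ changes $\Psi_\rho(\epsilon)$ by at most a constant factor. Lemma \ref{lem:list} with $g=0$ shows that Algorithm \ref{alg} has simple regret at most $\epsilon$. By Remark \ref{rem:solver}, each job costs $O(\ell)$ evaluations.
\end{proof}

\begin{remark}
In \cite{source}, the error passed between levels is multiplied by a robustness factor. Our path has about $\log_2(1/\epsilon)$ levels, so any fixed factor above one would change the exponent. It is essential that the errors in Lemma \ref{lem:move} only add.
\end{remark}

\subsection{Univariate slices}\label{sec:univariate}

When all blocks are univariate, we can remove the logarithms. Let $h$ be $L$-Lipschitz on $[0,1]^2$ and convex in each variable. For an axis-parallel rectangle $R$, let $\Pi_Rh$ be the bilinear interpolant of its corner values, and set
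\begin{align}
u_R=\Pi_Rh-h,\qquad e(R)=\max_Ru_R.
\end{align}
The function $u_R$ is nonnegative and concave in each variable. Hence $e(R)$ is at most four times the value of $u_R$ at the center. If $R'\subset R$, then $\Pi_{R'}h\leq\Pi_Rh$ on $R'$, so $e(R')\leq e(R)$.

Starting from $[0,1]^2$, we split a dyadic square $R$ into four whenever $u_R$ exceeds $\epsilon$ at its center. Each test uses five evaluations, and the final squares satisfy $e(R)\leq4\epsilon$.

\begin{lemma}\label{lem:tree}
For every $\epsilon>0$, this procedure splits $O(1/\epsilon)$ squares.
\end{lemma}
\begin{proof}
First consider one horizontal or vertical line. The second derivative of $h$ along it is a nonnegative measure $\mu$ on $(0,1)$ with mass at most $2L$. Call a half-open dyadic interval $I$ \emph{heavy} if $|I|\mu(I)>\epsilon/15$. There are finitely many. The minimal ones are disjoint, so their reciprocal lengths sum to at most $30L/\epsilon$. Every heavy interval contains a minimal one, and the dyadic intervals containing a given $I$ have reciprocal lengths summing to at most $2/|I|$. Thus the sum over all heavy intervals is at most $60L/\epsilon$.

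Call $I$ \emph{curved} on the line if $I$ or one of its two neighbors of equal length is heavy. Then
\begin{align}
\sum_{I\text{ curved}}\frac1{|I|}\leq\frac{180L}{\epsilon}.\label{eq:curved}
\end{align}
Let $3I$ be the concentric closed interval of triple length. If $I$ is not curved and $3I\subset[0,1]$, every chord over a subinterval of $3I$ exceeds $h$ by at most
\begin{align*}
\tfrac34|I|\,\mu(\operatorname{int}3I)\leq3\epsilon/20.
\end{align*}

A split square has $e(R)>\epsilon$, so its side is at least $\epsilon/(\sqrt2L)$. Only $O(1/\epsilon)$ such dyadic squares touch the boundary. Let $R=I\times I'$ be any other split square. We claim that one of the following holds.
\begin{itemize}
\item $I$ is curved on every horizontal line with $y\in I'$.
\item $I'$ is curved on every vertical line with $x$ in the left neighbor of $I$.
\item $I'$ is curved on every vertical line with $x$ in the right neighbor of $I$.
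\end{itemize}
Otherwise, choose exceptions $y_0$, $x_-$, $x_+$ and let $R'=[x_-,x_+]\times3I'\supset R$. On the vertical sides of $R'$, we have $u_{R'}\leq3\epsilon/20$. On the line $y=y_0$, we then have $u_{R'}\leq3\epsilon/10$. Since $y_0$ lies in the middle third of $3I'$, concavity and nonnegativity give $u_{R'}(x,y)\leq3u_{R'}(x,y_0)$. So $e(R)\leq e(R')\leq9\epsilon/10$, a contradiction.

The number of squares of the first kind is
\begin{align*}
\int_0^1\sum_{R=I\times I'}\frac{\mathbf{1}\{y\in I'\}}{|I|}\,dy\leq\frac{180L}{\epsilon}
\end{align*}
by \eqref{eq:curved}, because $y$ and $I$ determine $R$. The other two kinds are counted in the same way by integrating over $x$.
\end{proof}

\begin{theorem}\label{thm:uni}
If $d_1=1$, then $O(\epsilon^{-(d-1)})$ evaluations recover any $f\in\F_1$ with uniform error $\epsilon$. In particular, $N_\rho(\epsilon)\lesssim\epsilon^{-(d-1)}$ for $0\leq\rho\leq1$.
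\end{theorem}
\begin{proof}
For each $z\in Z$, apply Lemma \ref{lem:tree} to $f+\|\cdot\|^2$ as a function of $(x,y)$. This takes $O(\epsilon^{-(d-2)}\epsilon^{-1})$ evaluations and determines $f$ within $4\epsilon$ on these planes. Using the nearest plane determines $f$ within $5\epsilon$ everywhere. One more query, at an $\epsilon$-minimizer of the approximation, has regret at most $11\epsilon$. Rescaling $\epsilon$ gives both claims.
\end{proof}

\subsection{Lower bound}

The hard functions have a narrow valley that is oblique to the blocks. Its walls supply enough curvature in each block to hide bumps on its floor.

\begin{lemma}\label{lem:bumps}
There is $c=c(d)>0$ with the following property. For $0\leq\rho\leq1$ and $0<\delta\leq1/16$, there are smooth functions $f_0$ and $b_1,\ldots,b_M$, with $M\gtrsim\Psi_\rho(\delta)$, such that
\begin{itemize}
\item the $b_i$ have disjoint supports and $0\leq b_i\leq c\delta$;
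\item $\min f_0=\delta$, and each $b_i$ equals $c\delta$ at a minimizer of $f_0$;
\item $f_0-\sum_{i\in A}b_i\in\F_\rho$ for every $A\subset\{1,\ldots,M\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Translate the domain to $[-1/2,1/2]^d$. Let $n=d_1-d_2$ if $\rho\geq\delta$, and $n=0$ otherwise. Write $p=(u,w)$, where $u$ consists of $n$ coordinates of the first block. If $n=0$, all terms involving $u$ are omitted. Each block contains at most $m=d_1-n$ coordinates of $w$.

Fix an $m\times(d-n)$ matrix $V$ with $\|V\|\leq1/2$ in which any $m$ columns are independent, such as a scaled Vandermonde matrix. Then $\dim\ker V=d-d_1$. There is also $\kappa=\kappa(d)>0$ such that $\|V\xi\|\geq\kappa\|\xi\|$ whenever $\xi$ has at most $m$ nonzero entries. Define the convex function
\begin{align}
f_0(u,w)=\sqrt{\delta^2+\|Vw\|^2}.
\end{align}

Fix a smooth $\psi:\R^d\to[0,1]$, compactly supported in the open unit ball, with $\psi(0)=1$. Let $C_\psi$ bound the norms of its first two derivatives. With $\omega=\frac14\sqrt{\delta/\rho}$, the bumps are
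\begin{align}
b(u,w)=c\delta\,\psi\left(\frac{u-u_0}{\omega},\frac{w-w_0}{\delta}\right).
\end{align}
Here $u_0$ ranges over a maximal $2\omega$-separated subset of $[-1/4,1/4]^n$, and $w_0$ over a maximal $2\delta$-separated subset of $\{w\in\ker V:\|w\|\leq1/4\}$. The supports are disjoint, and
\begin{align*}
M\gtrsim\omega^{-n}\delta^{-(d-d_1)}\gtrsim\Psi_\rho(\delta).
\end{align*}

Since $\omega\geq\delta$, we have $\|\nabla b\|\leq cC_\psi$, while $\|\nabla f_0\|\leq1/2$. On the support of a bump, $\|Vw\|\leq\delta$. The Hessian of $v\mapsto\sqrt{\delta^2+\|v\|^2}$ has all eigenvalues at least $1/(3\delta)$ when $\|v\|\leq\delta$. So, on this support and for a direction $\xi=(\xi_u,\xi_w)$ within one block,
\begin{align*}
\xi^\top\nabla^2f_0\,\xi&\geq\frac{\kappa^2}{3\delta}\|\xi_w\|^2,\\
|\xi^\top\nabla^2b\,\xi|&\leq cC_\psi\left(16\rho\|\xi_u\|^2+\frac{\|\xi_w\|^2}{\delta}\right).
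\end{align*}
Choosing $cC_\psi\leq\min\{1/16,\kappa^2/3\}$ gives both the Lipschitz bound and the weak convexity.
\end{proof}

\begin{theorem}\label{thm:lower}
For $0\leq\rho\leq1$, we have $N_\rho(\epsilon)\gtrsim\Psi_\rho(\epsilon)$. This remains true if the objective is smooth and each query reveals all its derivatives.
\end{theorem}
\begin{proof}
Let $f=f_0-b_i$ with $i$ uniform in $\{1,\ldots,M\}$, and fix the random choices of the algorithm. Its $T$ queries on $f_0$ meet at most $T$ supports. For every other $i$, the run on $f$ is identical and has $\tilde r_T\geq c\delta$. Hence some $i$ has
\begin{align}
\mathbb{E}\tilde r_T\geq c\delta(1-T/M).\label{eq:lower}
\end{align}
For $\epsilon\leq c/64$, take $\delta=4\epsilon/c$ to obtain $N_\rho(\epsilon)>M/2\gtrsim\Psi_\rho(\epsilon)$. For larger $\epsilon$, the function $\Psi_\rho(\epsilon)$ is bounded and $N_\rho(\epsilon)\geq1$.
\end{proof}

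\begin{remark}
For $\rho=0$, these functions are convex in \emph{every} set of $d_1$ coordinates. Together with Theorem \ref{thm:convex}, this shows that Lipschitz functions convex in every set of $m<d$ coordinates cost exactly order $\epsilon^{-(d-m)}$ evaluations.
\end{remark}

\subsection{Average regret}

To control the average regret, we must solve the relevant jobs without querying poor points. For a finite nonempty set $\mathcal{D}$ of evaluated points of $f\in\F_1$, define the envelope
\begin{align}
U=\sup\{g\in\F_1:g\leq f\text{ on }\mathcal{D}\}.\label{eq:envelope}
\end{align}
It depends only on the observations. Suprema preserve the conditions that define $\F_1$, so $U\in\F_1$. Moreover, $U\geq f$ with equality on $\mathcal{D}$, and $U$ can only decrease as $\mathcal{D}$ grows.

Given $T\geq2$, let
\begin{align*}
n&=\lceil\gamma^{-1}\log_2T\rceil,&\epsilon_i&=2^{-i-1},\\
\lambda_i&=1-i/(2n),&\Delta_i&=2n\epsilon_{i-1}.
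\end{align*}
We run phases $i=0,\ldots,n$, and write $U_i$ for the envelope of all observations up to the end of phase $i$. Phase $0$ evaluates a fixed grid that comes within $1/4$ of every point. Phase $i\geq1$ makes queries only in
\begin{align}
W_i=\{p:U_{i-1}(p)\leq\min U_{i-1}+\Delta_i\}.
\end{align}
It takes the job list for $\rho=1$ and accuracy $\epsilon_i$, with the corresponding parameter $\eta_i$. It evaluates the point jobs that lie in $W_i$. For each slice job, it forms the known convex function $\hat\phi$ by replacing $f$ with $U_{i-1}$ in \eqref{eq:job}. It then takes a $(1+4\Delta_i/\eta_i)^{-d}$-net of
\begin{align}
\hat K=S(\hat\phi,\Delta_i+\eta_i/2)
\end{align}
and evaluates the net points that lie in $W_i$.

\begin{lemma}\label{lem:phase}
For $f\in\F_1$ and $0\leq i\leq n$, we have everywhere
\begin{align}
\lambda_i(U_i-f_*)\leq f-f_*+\epsilon_i.
\end{align}
\end{lemma}
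\begin{proof}
We may assume $f_*=0$. For $i=0$, Lipschitz continuity gives $U_0\leq f+1/2$. Suppose the claim holds for $i-1$ and fails for $i$. Then $\Phi=f-\lambda_iU_i$ has $\min\Phi<-\epsilon_i$. Since $\lambda_iU_i\in\F_1$, Lemma \ref{lem:list} gives a job with $\Phi<0$ on its whole solution set $K$. At an evaluated point, $\Phi=(1-\lambda_i)f\geq0$. We obtain a contradiction by showing that phase $i$ evaluates a point of $K$.

On $K$, we have
\begin{align*}
\lambda_{i-1}U_{i-1}-\epsilon_{i-1}\leq f<\lambda_iU_i\leq\lambda_iU_{i-1}.
\end{align*}
Hence $0\leq f\leq U_{i-1}\leq\Delta_i$ on $K$. Since $\min U_{i-1}\geq0$, it follows that $K\subset W_i$. This settles the case of a point job.

For a slice job, $K=S(\phi,\eta_i/2)$. We have $\hat\phi\geq\phi$ everywhere and $\hat\phi\leq\phi+\Delta_i$ on $K$. So $\min\phi\leq\min\hat\phi\leq\min\phi+\Delta_i$, and
\begin{align*}
K\subset\hat K\subset S(\phi,2\Delta_i+\eta_i/2).
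\end{align*}
By \eqref{eq:scale}, $|K|\geq(1+4\Delta_i/\eta_i)^{-d}|\hat K|$. The net therefore contains a point of $K\subset W_i$, and this point is evaluated.
\end{proof}

\begin{theorem}\label{thm:average}
For a known horizon $T\geq2$,
\begin{align}
T^{-1/\gamma}\lesssim\inf\sup_{f\in\F_1}\mathbb{E}r_T\lesssim T^{-1/\gamma}(\log_2T)^{3d+6},
\end{align}
where the infimum is over all randomized algorithms. If $d_1=d_2$, the same bounds hold for every $\F_\rho$ with $0\leq\rho\leq1$.
\end{theorem}
\begin{proof}
Run the phases and then repeatedly query a minimizer of $U_n$, stopping at time $T$. Lemma \ref{lem:phase} gives $\min U_i\leq f_*+2\epsilon_i$. Since $f\leq U_{i-1}$, each query in phase $i\geq1$ has regret at most $2\epsilon_{i-1}+\Delta_i=O(n\epsilon_i)$. Each query after the last phase has regret at most $2\epsilon_n$.

Phase $i$ has $O(\epsilon_i^{-\gamma}n^{\bar d+3})$ jobs. Since $\Delta_i/\eta_i=O(n^2)$, each uses $O(n^{2d+1})$ queries. As $\gamma\geq1$,
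\begin{align*}
Tr_T&\lesssim1+n^{3d+5}\sum_{i=1}^n\epsilon_i^{1-\gamma}+T\epsilon_n\\
&\lesssim n^{3d+6}\,T^{1-1/\gamma}.
\end{align*}

For the lower bound, use $r_T\geq\tilde r_T$ and $\Psi_1(\delta)\geq\delta^{-\gamma}$. In \eqref{eq:lower}, take $\delta$ to be a sufficiently small constant times $T^{-1/\gamma}$, so that $M\geq2T$. If $d_1=d_2$, then $\Psi_\rho(\delta)=\delta^{-\gamma}$ for every $\rho$.
\end{proof}

\subsection{Uniform recovery and entropy}

Let $A_\rho(\epsilon)$ be the least number of evaluations with which a deterministic algorithm recovers every $f\in\F_\rho$ with uniform error $\epsilon$. Let $H_\rho(\epsilon)$ be the logarithm of the least number of uniform balls of radius $\epsilon$ that cover $\{f\in\F_\rho:|f|\leq1\}$.

\begin{theorem}\label{thm:entropy}
For $0\leq\rho\leq1$ and all $\epsilon$ below a constant depending on $d$,
\begin{align}
\epsilon^{-\gamma}\lesssim A_\rho(\epsilon),\,H_\rho(\epsilon)\lesssim\epsilon^{-\gamma}\ell^{\bar d+4}.
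\end{align}
If $d_1=1$, both are of order exactly $\epsilon^{-(d-1)}$.
\end{theorem}
\begin{proof}
It suffices to prove the upper bounds for $\rho=1$ and the lower bounds for $\rho=0$.

\emph{Upper bounds.} Run Algorithm \ref{alg} with $\rho=1$, and let $\mathcal{D}$ consist of the returned solutions, one per job. By Lemma \ref{lem:list}, every $g\in\F_1$ satisfies
\begin{align}
\max_{[0,1]^d}(g-f)\leq\max_{\mathcal{D}}(g-f)+\epsilon.\label{eq:compare}
\end{align}
So the envelope \eqref{eq:envelope} satisfies $f\leq U\leq f+\epsilon$, which bounds $A_1(\epsilon)$.

Fix a partition of the cube into $O(\epsilon^{-d})$ cells of diameter at most $\epsilon$. Encode $f$ by recording, for each job, the cell of its returned solution $p$ and the integer $\lfloor f(p)/\epsilon\rfloor$. This takes $O(\ell)$ bits per job. If $f$ and $g$ have the same code, then $g\leq f+2\epsilon$ on the solutions returned for $f$. By \eqref{eq:compare}, $g\leq f+3\epsilon$ everywhere, and by symmetry $|f-g|\leq3\epsilon$. This bounds $H_1(3\epsilon)$.

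\emph{Univariate blocks.} Theorem \ref{thm:uni} bounds $A_1(\epsilon)$. For the entropy, consider a family of planar functions as in Lemma \ref{lem:tree}, with uniform diameter at most $\delta=O(1)$. Partition it according to the subdivision produced at accuracy $\delta/20$ and the corner values rounded down to multiples of $\delta/20$. There are $2^{O(1/\delta)}$ possible trees. Each has $O(1/\delta)$ corners, and each corner has $O(1)$ possible rounded values. Two functions in the same part differ by at most $(4+1)\delta/20=\delta/4$.

Repeating this step and summing the geometric series shows that a uniformly bounded planar family has entropy $O(1/\epsilon)$. Apply this to $f+\|\cdot\|^2$ on each of the $O(\epsilon^{-(d-2)})$ planes with $z\in Z$. Lipschitz continuity in $z$ and a rescaling of $\epsilon$ give $H_1(\epsilon)\lesssim\epsilon^{-(d-1)}$.

\emph{Lower bounds.} Take Lemma \ref{lem:bumps} with $\rho=1$. In the centered coordinates of its proof, the $2^M$ functions
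\begin{align*}
\frac1{2d}\Big(f_0-\sum_{i\in A}b_i+\frac12\|\cdot\|^2\Big)
\end{align*}
belong to $\F_0$, are bounded by $1$, and are pairwise $c\delta/(2d)$ apart. Choose $\delta=6d\epsilon/c$, so that this distance is $3\epsilon$. Then $H_0(\epsilon)\gtrsim M\gtrsim\epsilon^{-\gamma}$. An algorithm with fewer than $M$ queries cannot distinguish $A=\emptyset$ from some singleton, so $A_0(\epsilon)\geq M$ as well.
\end{proof}

\begin{remark}
With two blocks, $\gamma=d/2$. Thus bounded Lipschitz biconvex functions have the same entropy exponent as the jointly convex ones in \cite{bronshtein}, although minimizing them costs order $\epsilon^{-d_2}$ rather than $\log(1/\epsilon)$. With three or more blocks, $\gamma>d/2$. We leave open whether any of the remaining logarithmic factors is necessary, and we do not determine the average regret on $\F_0$ when $d_1>d_2$.
\end{remark}

\end{document}
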